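\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Pbb{\mathbb{P}}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Moment inflation in the Euler--Maruyama approximation of Schr\"odinger--F\"ollmer diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unbounded test functions for the $n$-step Euler--Maruyama scheme, with exact drift and uniform grid, for Schr\"odinger--F\"ollmer diffusions on $[0,T]$. In every sufficiently large dimension $d$ we construct a Gaussian mixture with second moment $(1+o(1))dT$ such that, for each $n\le d/\mathrm{polylog}\,d$, the output has squared norm at least $ndT/\mathrm{polylog}\,d$ with high probability. This is optimal up to logarithmic factors. In every dimension $d\ge2$ we construct a target with smooth, positive and bounded density relative to $N(0,TI)$ for which the Gaussian tail variance of the output grows like $(T/8)\log n$. The constant $1/8$ is optimal among targets with bounded relative density.
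\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^d$ with density $\rho$. Fix $T>0$, let $G_T$ be the density of $N(0,TI)$, and put $\varphi=\rho/G_T$. The Schr\"odinger--F\"ollmer diffusion with target $\mu$ solves
\begin{equation}\label{sde}
 dX_t=\nabla\log h(t,X_t)\,dt+dB_t,\qquad X_0=0,\qquad
 h(t,x)=\E\,\varphi(x+B_{T-t}),
\end{equation}
where $B$ is a standard Brownian motion. F\"ollmer \cite{fol} showed that, when the relative entropy is finite, its law is the one closest to Wiener measure among all path laws with terminal marginal $\mu$. Huang et al.~\cite{hua} turned this into a sampler by applying the Euler--Maruyama scheme to \eqref{sde}.

The Wasserstein estimates for this sampler in \cite{hua,wz1} rest on Lipschitz continuity of the drift. They are typically applied with $\varphi$ and $\nabla\varphi$ Lipschitz and $\varphi$ bounded away from zero. Related estimates for diffusion models, viewed as discretized F\"ollmer processes, are due to Koike \cite{koi}. Endo and Nakano \cite{en} weakened the assumptions and obtained convergence for bounded test functions. Their first theorem treats Lipschitz $\log\varphi$. Their second allows $\varphi$ to vanish: it replaces $\varphi$ by $(1-\varepsilon)\varphi+\varepsilon$, lets the number $n$ of steps tend to infinity, and only then lets $\varepsilon\to0$. Rates in total variation have since been proved by Kaneko and Nakano \cite{kn} and by Wang and Zhang \cite{wz2}.

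Total variation does not control moments, and Euler schemes can have diverging moments when the drift grows superlinearly; see Hutzenthaler, Jentzen and Kloeden \cite{hjk}. The closest negative results for samplers that we know are those of Beyler and Bach \cite{bb} and Zhou \cite{zho}. They concern an \emph{inexact} score, and the divergence in \cite{zho} again comes from superlinear growth on a rare event. Neither cause is present below. The drift is exact and grows at most linearly, and the deterministic part of each step is a convex combination of the current position and a conditional mean of the target.

We ask how far the two theorems of \cite{en} extend to unbounded test functions. For the first, we show that in high dimension a \emph{typical} output can have squared norm almost $n$ times the second moment of the target. For a single target, this persists until $n$ is nearly $d$. For the second, we show that already in the plane the tails of the unregularized scheme can become heavier without bound as the grid is refined. Consequently the two limits in \cite{en} cannot be interchanged for the test functions $e^{\beta|y|^2}$. Both examples come with matching upper bounds, the first up to logarithmic factors and the second with the exact leading constant.

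\section{Main results}

Let $m(t,x)$ be the mean of the probability measure proportional to
\[
 \varphi(y)\exp\Big(-\frac{|y-x|^2}{2(T-t)}\Big)dy .
\]
Then $\nabla\log h(t,x)=(m(t,x)-x)/(T-t)$. With $t_k=kT/n$ and independent standard normal vectors $Z_k$, the scheme reads
\begin{equation}\label{scheme}
 Y_{k+1}=Y_k+\frac{m(t_k,Y_k)-Y_k}{n-k}+\sqrt{T/n}\,Z_{k+1},\qquad Y_0=0 .
\end{equation}
It is well defined whenever $\mu$ has a mean. We write $Y^\varepsilon_k$ for the scheme with $\varphi$ replaced by $(1-\varepsilon)\varphi+\varepsilon$. The conditions of \cite{en} are the following.
\begin{enumerate}
\item[(A1)] $\rho>0$ and $\int\rho(y)(|y|^2+\log\rho(y))\,dy<\infty$.
\item[(A2)] $\log\varphi$ is Lipschitz.
\item[(A3)] The integrability condition in (A1) holds, but $\rho$ may vanish.
\item[(A4)] $|\varphi(x)-\varphi(y)|\le C_1(1+\varphi(x)+\varphi(y))|x-y|$ for some $C_1$ and all $x,y$.
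\end{enumerate}
Under (A1) and (A2), the law of $Y_n$ converges weakly to $\mu$ \cite[Theorem 2.1]{en}. Under (A3) and (A4), the law of $Y_n^\varepsilon$ converges to $\mu$ in total variation when first $n\to\infty$ and then $\varepsilon\to0$ \cite[Theorem 2.5]{en}.

We begin with the second moment.

\begin{thm}\label{thm1}
\begin{enumerate}
\item[\rm(a)] For all $d,n\ge1$ and every target with finite second moment,
\[
 \E|Y_n|^2\le4(1+\log n)\Big(\int|y|^2d\mu+2ndT\Big).
\]
\item[\rm(b)] There are absolute constants $C_0,d_0$ with the following property. For each $d\ge d_0$ there is a finite mixture $\mu$ of Gaussians with covariance $TI$ on $\R^d$, satisfying {\rm(A1)} and {\rm(A2)}, such that
\[
 \int|y|^2d\mu\le\Big(1+\frac1{\log d}\Big)dT
\]
and, for every $1\le n\le d/(\log d)^{C_0}$,
\[
 \Pbb\Big(|Y_n|^2\ge\frac{n\,dT}{(\log d)^{C_0}}\Big)\ge1-\frac1{\log d}.
\]
\end{enumerate}
\end{thm}

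\begin{rem}
Let $16(\log d)^{C_0}\le n\le d/(\log d)^{C_0}$. Among targets with (A1), (A2) and second moment at most $2dT$, the worst-case error in the Wasserstein distances $W_1$ and $W_2$ is then $\sqrt{ndT}$, up to powers of $\log d$. The upper bound follows from (a), and the lower bound from (b) with the test function $|y|$. In this range the worst-case error thus grows with the number of steps. There is no conflict with the convergence theorems above, since the target in (b) depends on $d$.
\end{rem}

\begin{rem}
The range of $n$ in (b) is also optimal for such mixtures, up to logarithms. If $\varphi$ is positive and smooth and $\mu$ has an exponential moment, \cite[Theorem 1.1]{kn} bounds the total variation error by $\frac12(\frac Tn\int|\nabla\log\varphi|^2d\mu)^{1/2}$. If $\mu$ is the law of $U+B_T$ with $U$ independent of $B_T$, then $T\nabla\log\varphi(y)=\E[U\mid U+B_T=y]$. For a mixture with the second moment in (b), the error is therefore at most $\frac12\sqrt{d/(n\log d)}$, which is small for $n\ge d$.
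\end{rem}

\begin{rem}
The idea behind (b) is a chain reaction. The main component of $\mu$ shifts a tiny random fraction of the coordinates. The scheme produces slightly too few shifts. Its path is then better explained by a component of negligible weight which predicts this deficit, and that component takes over the drift. The new component also shifts a much larger fraction of a fresh block of coordinates. There the scheme makes a larger error, which a third component exploits, and so on. The estimate showing that a sparse shift is initially hard to detect is the usual second moment calculation for sparse normal mixtures; see Ingster \cite{ing} and Donoho and Jin \cite{dj}.
\end{rem}

Dividing space by $\sqrt T$ reduces all statements to $T=1$, which we assume in the proofs. Both upper bounds use one elementary inequality. For a measure $\nu$ and $s>0$, put $D(x)=-\frac2s\log\int e^{-s|y-x|^2/2}\nu(dy)$, assumed finite everywhere. Let $m(x)$ be the mean of the probability measure proportional to $e^{-s|y-x|^2/2}\nu(dy)$. Jensen's inequality under this measure gives
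\begin{equation}\label{key}
 D(x')\le D(x)-|m(x)-x|^2+|m(x)-x'|^2 .
\end{equation}
This is the familiar majorization behind the mean shift algorithm \cite{cm}. If $D\ge0$, the choice $x'=m(x)$ gives $|m(x)-x|^2\le D(x)$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Step (i). We prove (a). Let $\bar y$ be the mean of $\mu$, and put $z_k=Y_k/t_k$ and $g_k=m(t_k,Y_k)-z_k$. By \eqref{scheme}, $z_1=\bar y+\sqrt nZ_1$ and, for $1\le k<n$,
\[
 z_{k+1}=z_k+\omega_kg_k+\frac{\sqrt n}{k+1}Z_{k+1},\qquad
 \omega_k=\frac n{(n-k)(k+1)}\in(0,1].
\]
Let $D_k\ge0$ be the function $D$ for $\nu=\mu$ and $s=k/(n-k)$, and set $D_n=0$. The mean associated with $D_k$ at $z_k$ is $m(t_k,Y_k)$. By Jensen's inequality, $D_{k+1}(z)\le D_k(z)\le\int|y-z|^2d\mu$. Hence \eqref{key} and $2\omega_k-\omega_k^2\ge\omega_k$ give
\[
 \E D_{k+1}(z_{k+1})\le\E D_k(z_k)-\omega_k\E|g_k|^2+\frac{nd}{(k+1)^2}.
\]
Summing over $k$, we get $\sum_k\omega_k\E|g_k|^2\le A:=\int|y|^2d\mu+2nd$. Now
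\[
 Y_n=z_n=\Big(\bar y+\sqrt n\sum_{k=1}^n\frac{Z_k}k\Big)+\sum_{k=1}^{n-1}\omega_kg_k .
\]
The first term has second moment at most $A$. Since $\sum_k\omega_k\le1+2\log n$, the second has second moment at most $(1+2\log n)A$ by the Cauchy--Schwarz inequality. This proves (a).

\medskip
Step (ii). For (b) we first establish estimates for one coordinate and one step. Let $0<p<1$, $q=1-p$, $0\le w\le p$ and $0<\eta\le1$. For a standard normal variable $Z$, put
\begin{equation}\label{update}
 \zeta=\eta(w-\tfrac12)+\sqrt\eta Z,\qquad
 p^+=\frac{pe^\zeta}{q+pe^\zeta},\qquad q^+=1-p^+ .
\end{equation}
Let $\psi(p)=p+\eta(5p^2/12-p^3/3)$. We claim that there is an absolute $\eta_0>0$ such that, for $\eta\le\eta_0$ and $0<\lambda\le\eta/24$,
\begin{equation}\label{e1}
 \E\,e^{\lambda\psi(p^+)}\le e^{\lambda\psi(p)},
\end{equation}
and, if in addition $w\ge p-\eta pq$,
\begin{equation}\label{e2}
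 \E\sqrt{\frac{q^+}q}\le e^{-\eta p^2/10},\qquad
 \E[p^++(p^+)^2]\ge p+p^2,\qquad
 \E\sqrt{\frac{p^+q^+}{pq}}\le e^{-\eta/10}.
\end{equation}

All implied constants in this step are absolute. Write $r=1-2p$ and $p^+-p=pq\,\Gamma$, where
\[
 \Gamma=\frac{e^\zeta-1}{q+pe^\zeta}
 =\zeta+\frac r2\zeta^2+\frac{1-6pq}6\zeta^3+\frac{r(1-12pq)}{24}\zeta^4+\cdots .
\]
Each partial derivative of $\Gamma$ in $(p,\zeta)$ is bounded by $Ce^{C|\zeta|}$, uniformly in $p\in[0,1]$.

Suppose first that $w=p$. Up to $O(\eta^3)$, the first four moments of $\zeta$ are $-\eta r/2$, $\eta+\eta^2r^2/4$, $-3\eta^2r/2$ and $3\eta^2$, and the fifth and sixth vanish. Since $r^2=1-4pq$, we find $\E\Gamma=-\eta^2pqr/2+O(\eta^3)$. By the heat equation, $\E\Gamma$ is a smooth function of $(\eta,p)\in[0,1]^2$. It vanishes at $p=0$, where $\E e^\zeta=1$, and at $p=1$, where $\E e^{-\zeta}=1$. Its third derivative in $\eta$ is therefore $O(pq)$, and
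\begin{equation}\label{bias}
 \E(p^+-p)=-\tfrac12\eta^2p^2q^2\,(r+O(\eta))\qquad\text{if }w=p .
\end{equation}
Since $|\partial_w\Gamma|\le\eta e^{|\zeta|}$, it follows that $\E(p^+-p)=O(\eta^2p^2q^2)$ whenever $p-\eta pq\le w\le p$. The expansion of $\Gamma$ also gives
\[
 \E(p^+-p)^2=\eta p^2q^2(1+O(\eta)),\qquad
 \E|p^+-p|^3=O(\eta^{3/2}p^3q^3).
\]

The function $f=e^{\lambda\psi}$ is increasing, so it suffices to prove \eqref{e1} for $w=p$. We have $f'=O(\lambda)$ and $f'',f'''=O(\lambda\eta)$. Taylor's formula and \eqref{bias} yield
\begin{align*}
 \E f(p^+)-f(p)&=\tfrac12\eta p^2q^2\big[f''(p)-\eta rf'(p)+O(\lambda\eta^{3/2})\big]\\
 &=\tfrac12\lambda\eta p^2q^2f(p)\big[\lambda-\eta/6+O(\eta^{3/2})\big],
\end{align*}
which is negative for small $\eta$.

The first inequality in \eqref{e2} follows from the moment estimates and $\sqrt{1+x}\le1+x/2-x^2/8+x^3/16$, applied with $x=(p-p^+)/q$. The second follows because $\E(p^+-p)^2$ dominates $3|\E(p^+-p)|$. For the third, note that
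\[
 \sqrt{\frac{p^+q^+}{pq}}=\frac{e^{\zeta/2}}{q+pe^\zeta}
 =1+\frac r2\zeta+\Big(\frac{r^2}8-\frac{pq}2\Big)\zeta^2+O(|\zeta|^3e^{|\zeta|}),
\]
which has expectation $1-\eta/8+O(\eta^{3/2})$.

\medskip
Step (iii). We construct the target, taking $d$ sufficiently large throughout. Put
\[
 L=\log d,\qquad N=\lfloor d/L^3\rfloor,\qquad
 \Lambda=\max(204,1/\eta_0),\qquad\kappa=4\log\Lambda>21,
\]
and $C_0=14\kappa$. Define
\[
 \alpha_1=L^{3\kappa}/d,\qquad\alpha_{j+1}=\alpha_j^{3/4},\qquad
 \theta_j=\Lambda^{-j},\qquad\lambda_j=\theta_j/48 .
\]
Let $J$ be the first index with $\alpha_J\ge L^{-12\kappa}$. Since $\log(1/\alpha_j)\le(3/4)^{j-1}L$, we have $2\le J\le4\log L$. Thus, for $j\le J$,
\begin{equation}\label{par}
 \theta_j\ge L^{-\kappa},\qquad\alpha_j\le L^{-9\kappa},\qquad
 \theta_j^2N\alpha_j\ge L^{\kappa-3}/2 .
\end{equation}

For each $M\in\{1,2,4,\dots\}$ with $M\le1/\alpha_1$, define the following laws on $\R$:
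\[
 \nu_j=\frac{N(0,1)+\alpha_jN(\sqrt{M\theta_j},1)}{1+\alpha_j},
\]
and $\nu_j'$ by the same formula with $(1-\lambda_j)\alpha_j$ in place of $\alpha_j$. Take $J$ blocks of $N$ coordinates each. Under the product measure $P_j$, the coordinates of block $i$ have law $\nu_i'$ if $i<j$, law $\nu_j$ if $i=j$, and are standard normal if $i>j$. Set
\[
 \mu^{(M)}=\sum_{j=1}^J\pi_jP_j,\qquad
 \pi_2=\dots=\pi_J=d^{-3},\qquad\pi_1=1-(J-1)d^{-3}.
\]
There are at most $2L$ values of $M$, so these measures use at most $2LJN\le d/2$ coordinates in all. Let $\mu$ be their product, completed to dimension $d$ by independent standard normal coordinates.

The measure $\mu$ is a finite mixture of Gaussians with identity covariance. Hence $\varphi$ is a finite positive combination of exponentials of linear functions, and (A1) and (A2) hold. Moreover,
\[
 \int|y|^2d\mu-d\le\sum_MM(N\alpha_1+d^{-3}J^2N)\le2N+1\le d/L .
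\]

Put $k_1=0$ and $k_{j+1}=\lceil50\theta_j^{-1}\log(1/\alpha_j)\rceil$ for $1\le j\le J$. Then $k_{J+1}\le51L^{\kappa+1}$. Fix $n\le d/L^{C_0}$. The scheme acts separately on the factors of a product target, and has no drift on standard normal factors. If $n<2k_{J+1}$, these factors alone give $|Y_n|^2\ge d/4\ge nd/L^{C_0}$ with probability $1-O(1/d)$.

We may therefore assume $n\ge2k_{J+1}$. From now on we consider only the factor $\mu^{(M)}$ with $M\le n<2M$. Put $\eta_j=M\theta_j/n\in(\theta_j/2,\theta_j]$. Then $\eta_j\le\eta_0$ and $\lambda_j\le\eta_j/24$. Since $\theta_jk_j\le68\Lambda^{-1}\log(1/\alpha_j)$, we also have
\begin{equation}\label{times}
 e^{\eta_jk_j}\le\alpha_j^{-1/3},\qquad
 e^{-\eta_j(k_{j+1}-k_j)/10}\le\alpha_j^2 .
\end{equation}

\medskip
Step (iv). We introduce an auxiliary chain. Let $S_k=\sqrt nY_k$. To a coordinate of block $j$ with value $s$ at step $k$ we attach
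\[
 \mathcal E_k=e^{\sqrt{\eta_j}s-k\eta_j/2},\qquad
 p_k=\frac{\alpha_j\mathcal E_k}{1+\alpha_j\mathcal E_k},\qquad q_k=1-p_k .
\]
The functions $h$ of the targets $\nu_j$ and $\nu_j'$ take at $(t_k,s/\sqrt n)$ the values
\[
 F_k=\frac{1+\alpha_j\mathcal E_k}{1+\alpha_j}=\frac{q_0}{q_k},\qquad
 F_k'=F_k\,\frac{1-\lambda_jp_k}{1-\lambda_jp_0},
\]
where $p_0=\alpha_j/(1+\alpha_j)$. The function $h$ of $P_j$, denoted by $\Phi_j$, is the product of the $F_k'$ over the blocks $i<j$ and of the $F_k$ over block $j$. The scheme becomes
\begin{equation}\label{chain}
 S_{k+1}=S_k+\nabla_S\log\sum_{i=1}^J\pi_i\Phi_i+Z_{k+1}.
\end{equation}
The auxiliary chain is defined by the same recursion, with the sum restricted to $i\ge j(k):=\max\{j\le J:k_j\le k\}$. Until the coupling in Step (vi), all quantities refer to this chain.

For a coordinate of block $j$,
\[
 \partial_s\log F_k=\sqrt{\eta_j}\,p_k,\qquad
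 \partial_s\log F_k'=\sqrt{\eta_j}\Big(p_k-\frac{\lambda_jp_kq_k}{1-\lambda_jp_k}\Big).
\]
Its drift is a convex combination of these two numbers and $0$, and the value $0$ does not occur once $k\ge k_j$. So the drift equals $\sqrt{\eta_j}\,w$, where $0\le w\le p_k$ always and $w\ge p_k-\eta_jp_kq_k$ for $k\ge k_j$. Given the past, the variables $p_{k+1}$ of the different coordinates are independent and have the form \eqref{update}.

\medskip
Step (v). Fix a block $j$ and drop the index from $\alpha,\eta,\lambda,\theta$. Sums and products without limits run over the $N$ coordinates of this block. Put $V_k=\sum p_k^2$.

The drift is nonnegative, so $F_{k_j}$ and $p_{k_j}$ dominate their values $\tilde F$ and $\tilde p$ along the driftless random walk. These are independent across coordinates. Along that walk, $\mathcal E_{k_j}$ has mean $1$ and second moment $e^{\eta k_j}\le\alpha^{-1/3}$. Using $x/(1+x)\ge x-x^2$, and $x^{-1/2}\le1-(x-1)/2+3(x-1)^2$ for $x\ge1/2$, we obtain
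\[
 \E\tilde p\ge\alpha-\alpha^{5/3}\ge\alpha/2,\qquad
 \E\tilde F^{-1/2}\le1+3\alpha^{5/3}.
\]
By \eqref{e1} and \eqref{e2}, the four processes below are nonnegative supermartingales, the first for $k\ge0$ and the others for $k\ge k_j$. Next to each is a bound on its initial expectation.
\[
\begin{array}{ll}
 \exp\big(\lambda\sum(\psi(p_k)-\psi(p_0))\big),&\quad1;\\[4pt]
 \exp\big(\frac\eta{10}\sum_{l=k_j}^{k-1}V_l\big)\prod F_k^{-1/2},&\quad\exp(3N\alpha^{5/3});\\[4pt]
 \prod\big(1-(p_k+p_k^2)/4\big),&\quad\exp(-N\alpha/8);\\[4pt]
 e^{\eta(k-k_j)/10}\sum\sqrt{p_kq_k},&\quad N.
\end{array}
\]
Let $\Omega_0$ be the event that, in every block and up to time $n$, none of them exceeds $L^2$ times the listed bound. The maximal inequality gives $\Pbb(\Omega_0)\ge1-4J/L^2$. We work on $\Omega_0$.

Since $1-(p+p^2)/4\ge e^{-p}$ on $[0,1]$, the third process gives $\sum p_k\ge N\alpha/8-2\log L$. The fourth and \eqref{times} give $\sum p_kq_k\le L^2N\alpha^2$ for $k\ge k_{j+1}$. Subtracting and using \eqref{par}, we get
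\begin{equation}\label{V}
 V_k\ge N\alpha/10,\qquad k\ge k_{j+1}.
\end{equation}
The second process gives
\begin{equation}\label{F}
 \log\prod F_k\ge\frac\eta5\sum_{l=k_j}^{k-1}V_l-6N\alpha^{5/3}-4\log L,\qquad k\ge k_j .
\end{equation}
Finally, $p+\eta p^2/12\le\psi(p)\le p+\eta p^2/2$ and $\lambda\le\eta/24$. Hence
\begin{align*}
 \log\prod\frac{F_k'}{F_k}&\ge\sum(-\lambda p_k-\lambda^2p_k^2+\lambda p_0)\\
 &\ge-\lambda\sum(\psi(p_k)-\psi(p_0))+\lambda\eta\Big(\frac{V_k}{24}-\frac{N\alpha^2}2\Big).
\end{align*}
The first term on the right is at least $-2\log L$. By \eqref{V} and \eqref{par}, there is an absolute $c>0$ such that
\begin{equation}\label{gain}
 \log\prod\frac{F_k'}{F_k}\ge c\,\theta^2N\alpha,\qquad k\ge k_{j+1}.
\end{equation}

\medskip
Step (vi). Let $j<J$ and $k\ge k_{j+1}$. Apply \eqref{gain} to block $j$ and \eqref{F} to block $j+1$. Since $\alpha_{j+1}^{5/3}=\alpha_j^{5/4}$, on $\Omega_0$ we have
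\[
 \log\frac{\Phi_{j+1}}{\Phi_j}\ge N\alpha_j\big(c\theta_j^2-6\alpha_j^{1/4}\big)-4\log L\ge L^2 .
\]
Here we used \eqref{par} and $\alpha_j^{1/4}\le L^{-3\kappa}\le L^{-\kappa}\theta_j^2$. Thus, at every step, the omitted terms make up a fraction at most $d^3e^{-L^2}$ of the sum in \eqref{chain}. All entries of $\nabla_S\log\Phi_i$ lie in $[0,1]$. So on $\Omega_0$ the true and auxiliary drifts, evaluated along the auxiliary chain, differ by at most $d^4e^{-L^2}$.

The total variation distance between $N(a,I)$ and $N(a',I)$ is at most $|a-a'|$. Couple the transitions of the two chains maximally for as long as they agree. The probability that $\Omega_0$ occurs and the chains agree up to time $n$ is then at least
\[
 1-4J/L^2-d^5e^{-L^2}\ge1-1/L .
\]
For a coordinate of block $J$ we have $\log F_n\le\max(0,\sqrt{\eta_J}s-n\eta_J/2)\le s^2/(2n)$. On the event just described, \eqref{V}, \eqref{F} and $n\ge2k_{J+1}\ge100/\theta_J$ therefore give
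\[
 |Y_n|^2\ge2\log\prod_{\text{block }J}F_n\ge\frac{nN\theta_J\alpha_J}{200}\ge\frac{nd}{L^{14\kappa}} .
\]
This proves (b).
\end{proof}

We now fix the dimension and the target, and let $n\to\infty$. Define the Gaussian tail variance of a random vector $Y$ by
\[
 v(Y)=\inf\big\{v>0:\ \E\exp(|Y|^2/(2v))<\infty\big\}.
\]
If $\varphi$ is bounded, then $v(X_T)\le T$. Under (A2) the drift is bounded, so $v(Y_n)=T$ for every $n$. Under (A3) and (A4) the situation is different.

\begin{thm}\label{thm2}
\begin{enumerate}
\item[\rm(a)] There is an absolute constant $C$ such that, for all $d\ge1$, $n\ge2$ and every target with bounded $\varphi$,
\[
 v(Y_n)\le T\Big(\sqrt{\tfrac18\log n}+C\Big)^2 .
\]
\item[\rm(b)] For each $d\ge2$ there is a target for which $\varphi$ is positive, smooth and bounded together with each of its derivatives, and
\[
 v(Y_n)\ge\frac T8\log n\qquad\text{for all sufficiently large }n .
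\]
In particular, this target satisfies {\rm(A1)}, {\rm(A3)} and {\rm(A4)}.
\item[\rm(c)] For the target in {\rm(b)} and $f(y)=e^{\beta|y|^2}$ with $0<\beta<1/(2T)$,
\[
 \lim_{\varepsilon\to0}\lim_{n\to\infty}\E f(Y_n^\varepsilon)=\int f\,d\mu<\infty,
\]
whereas $\lim_{\varepsilon\to0}\E f(Y_n^\varepsilon)=\infty$ for every sufficiently large $n$.
\end{enumerate}
\end{thm}

\begin{rem}
In (b), both $\varphi$ and $\nabla\varphi$ are Lipschitz. Of the usual sufficient conditions recalled in the introduction, only the positive lower bound on $\varphi$ fails. The construction steers the scheme along the axis of a parabola, so it needs two dimensions. We make no lower bound claim for $d=1$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm2}]
Step (i). We prove (a). Fix $n$ and $\mu$, and put $Q=\sum_{k=1}^n|Z_k|^2$. The symbol $o(Q)$ denotes an error bounded by $\delta Q+C_\delta$ for every $\delta>0$, where $C_\delta$ is deterministic and may depend on $n$ and $\mu$. For $k<n$, let
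\[
 \sigma_k=1-t_k,\qquad
 D_k(x)=-2\sigma_k\log\big(h(t_k,x)/\|\varphi\|_\infty\big)\ge0,
\]
and set $D_n=0$. Inequality \eqref{key} applies to $D_k$, with mean $m(t_k,\cdot)$. It gives
\begin{equation}\label{growth}
 |m(t_k,x)-x|^2\le D_k(x)=O(1+|x|^2).
\end{equation}
In particular $|Y_k|^2=O(1+Q)$. If $k<n-1$ and $0<a<\sigma_{k+1}/\sigma_k$, then H\"older's inequality and the boundedness of $\varphi$ give $h(t_k,x)\le C_ah(t_{k+1},x)^a$. Taking $a$ close to $\sigma_{k+1}/\sigma_k$ and using \eqref{growth}, we obtain
\[
 D_{k+1}(Y_{k+1})\le D_k(Y_{k+1})+o(Q).
\]
This holds trivially for $k=n-1$ as well.

Write $j=n-k$, $u_k=D_k(Y_k)$ and $g_k=m(t_k,Y_k)-Y_k$. Define
\[
 \tau_k=\min(t_k,\tfrac12),\qquad c_k=\tau_k(1-\tau_k)+\frac1n,\qquad
 \gamma_k=\Big(1-\frac1j\Big)^2c_k+\frac1n .
\]
The sequence $c_k$ is nondecreasing, with maximum $\bar c=\frac14+\frac1n$. We also have $\gamma_k\le c_{k+1}$. For $t_k\le\frac12$ this follows from
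\[
 (1-1/j)^2\,t_k(1-t_k)=t_{k+1}(1-t_{k+1})-(1-1/j)/n .
\]
For $t_k\ge\frac12$ it follows from $(2/j-1/j^2)\bar c\ge(4/n-4/n^2)\bar c\ge1/n$.

By \eqref{key} and the Cauchy--Schwarz inequality,
\begin{align*}
 u_{k+1}&\le u_k-|g_k|^2+\big|(1-1/j)g_k-Z_{k+1}/\sqrt n\big|^2+o(Q)\\
 &\le u_k-|g_k|^2+\gamma_k\big(|g_k|^2/c_k+|Z_{k+1}|^2\big)+o(Q).
\end{align*}
Since $u_k\ge|g_k|^2$, division by $c_{k+1}$ yields
\[
 \frac{u_{k+1}}{c_{k+1}}\le\frac{u_k}{c_k}+|Z_{k+1}|^2-\Big(1-\frac{\gamma_k}{c_{k+1}}\Big)\frac{|g_k|^2}{c_k}+o(Q).
\]
As $u_0$ is a constant, summation gives $|g_k|^2\le\bar cQ+o(Q)$ for all $k$, and
\[
 \sum_{j\le n/8}\Big(2j-1-\frac{4j^2}n\Big)\Big|\frac{g_{n-j}}j\Big|^2\le\bar cQ+o(Q).
\]
These weights are at least $j/2$, and their reciprocals equal $1/(2j)+O(j^{-2}+n^{-1})$ with an absolute implied constant. The reciprocals therefore sum to at most $\frac12\log n+O(1)$.

Now $Y_n=\sum_jg_{n-j}/j+n^{-1/2}\sum_kZ_k$. Apply the Cauchy--Schwarz inequality to the terms with $j\le n/8$ and to the noise, and use $\sum_{n/8<j\le n}1/j\le8$ for the remaining terms. We obtain
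\[
 |Y_n|^2\le\Big(\sqrt{\tfrac18\log n}+C\Big)^2Q+o(Q)
\]
with $C$ absolute. Since $\E e^{aQ}<\infty$ for $a<\frac12$, this proves (a).

\medskip
Step (ii). For each large $n$ we construct a path and a finite set. Put
\[
 k_0=\lfloor n/2\rfloor,\qquad x_*=\frac{k_0-1/2}n,\qquad
 H=\sum_{j=1}^{n-k_0}\frac1j,\qquad g=\frac{x_*}{\sqrt{2H}} .
\]
Let $x_k=k/n$ for $k\le k_0$, and $x_{k+1}=x_k+g/(n-k)$ for $k_0\le k<n$. There is an absolute $n_0$ such that, for $n\ge n_0$, we have $g>1/n$ and
\begin{equation}\label{far}
 x_n=k_0/n+gH\ge x_*\big(1+\sqrt{H/2}\big)\ge\sqrt{\tfrac18\log n}.
\end{equation}
Let $e_1,e_2$ be the first two coordinate vectors, and define
\[
 A_n=\Big\{se_1\pm\sqrt{(x_*+g)^2-2gs}\;e_2:\ s=x_k+g,\ k_0\le k<n\Big\}.
\]
The radicand is at least $g^2-g/n>0$, because $s\le x_n$. The squared distance from $xe_1$ to a point of $A_n$ with first coordinate $s$ equals
\[
 x^2+(s-x-g)^2+(x_*+g)^2-(x+g)^2 .
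\]
Let $K_k$ be the set of points of $A_n\cup\{0\}$ nearest to $x_ke_1$. For $k<k_0$ we have $x_k<x_*$, so $K_k=\{0\}$. For $k_0\le k<n$ we have $x_k>x_*$, so $K_k$ consists of the two points with $s=x_k+g$.

\medskip
Step (iii). We combine these sets in one target. Let $(n_\ell)$ be a sequence of integers $\ge n_0$ which takes each such value infinitely often. Choose $R_\ell\to\infty$ so rapidly that the following two conditions hold.
\begin{itemize}
\item Distinct points of $\mathcal A=\{0\}\cup\bigcup_\ell R_\ell A_{n_\ell}$ are at distance at least $1$.
\item For each $\ell$, the sets $R_iA_{n_i}$ lie in $\{|y|\le R_\ell/\ell\}$ if $i<\ell$, and in $\{|y|\ge\ell R_\ell\}$ if $i>\ell$.
\end{itemize}
Put
\[
 \varphi(y)=c\sum_{a\in\mathcal A}e^{-|y-a|^4},
\]
with $c$ chosen so that $\int\varphi G_1=1$. By the separation of $\mathcal A$, this function has the regularity stated in (b).

Fix $n\ge n_0$ and let $R=R_\ell\to\infty$ along the indices with $n_\ell=n$. We claim that
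\begin{equation}\label{mean}
 \frac{m(t_k,Rx_ke_1)}R\longrightarrow
 \begin{cases}0,&k<k_0,\\(x_k+g)e_1,&k_0\le k<n.\end{cases}
\end{equation}
Let $r_k$ be the distance from $x_ke_1$ to $K_k$. Take $\delta>0$ so small that all other points of $A_n\cup\{0\}$ are at distance at least $r_k+3\delta$ from $x_ke_1$. Consider the measure
\[
 \varphi(y)\exp\big(-|y-Rx_ke_1|^2/(2\sigma_k)\big)\,dy .
\]
The unit ball around a point of $RK_k$ has mass at least $\exp(-R^2r_k^2/(2\sigma_k)-O(R))$. At points $y$ farther than $\delta R$ from $\mathcal A$ we have $\varphi(y)\le Ce^{-\delta^4R^4/2}$. For large $\ell$, every other $y$ lies either within $2\delta R$ of $RK_k$ or at distance at least $(r_k+\delta)R$ from $Rx_ke_1$.

Since $\varphi$ is bounded, it follows that after normalization the complement of the $2\delta R$-neighborhood of $RK_k$ carries vanishing mass and vanishing first absolute moment. Moreover, the mean lies on the first axis, because $\varphi$ is even in each of the other coordinates. Letting $\delta\to0$ proves \eqref{mean}.

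\medskip
Step (iv). The density of $(Y_1,\dots,Y_n)$ at $(y_1,\dots,y_n)$ is a constant times $\exp(-\frac12\sum_k|\xi_k|^2)$, where $y_0=0$ and
\[
 \xi_k=\sqrt n\Big(y_{k+1}-y_k-\frac{m(t_k,y_k)-y_k}{n-k}\Big),\qquad0\le k<n .
\]
Take $y_k=Rx_ke_1$. By \eqref{mean}, $|\xi_k|=R\sqrt n/(n-k)+o(R)$ for $k<k_0$, and $|\xi_k|=o(R)$ for $k\ge k_0$. Hence
\begin{equation}\label{cost}
 \sum_k|\xi_k|^2\le\frac{k_0}{n-k_0}R^2+o(R^2)\le R^2+o(R^2).
\end{equation}

We extend this estimate to a neighborhood of the path. The Jacobian of $m(t_k,\cdot)$ at $x$ is $1/\sigma_k$ times the covariance of the probability measure defining $m(t_k,x)$. Under that measure, $\exp(|y-x|^2/(4\sigma_k))$ has expectation at most $C/h(t_k,x)$. By Jensen's inequality and \eqref{growth}, the Jacobian is therefore $O(1+|x|^2)$.

Consequently, \eqref{cost} remains valid on the set where $|y_k-Rx_ke_1|\le R^{-2}$ for $1\le k\le n$. This set has volume of order $R^{-2nd}$. Thus, for every $v>0$,
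\[
 \E\exp\Big(\frac{|Y_n|^2}{2v}\Big)\ge\exp\Big(\frac{R^2}2\Big(\frac{x_n^2}v-1\Big)+o(R^2)\Big).
\]
Letting $R\to\infty$ shows that $v(Y_n)\ge x_n^2$, and (b) follows from \eqref{far}.

\medskip
Step (v). It remains to prove (c). For fixed $\varepsilon\in(0,1)$, the target $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon N(0,I)$ satisfies (A1) and (A2). So the law of $Y_n^\varepsilon$ converges weakly to $\mu_\varepsilon$ by \cite[Theorem 2.1]{en}. The drift is bounded by $\|\nabla\varphi\|_\infty/\varepsilon$, so $Y_n^\varepsilon$ stays within this distance of a standard normal vector. Since $\beta<\frac12$, the variables $f(Y_n^\varepsilon)$ are uniformly integrable in $n$. Hence $\E f(Y_n^\varepsilon)\to\int f\,d\mu_\varepsilon$, and this integral tends to $\int f\,d\mu<\infty$ as $\varepsilon\to0$.

For fixed $n$, the regularized drift $(1-\varepsilon)\nabla h/((1-\varepsilon)h+\varepsilon)$ converges locally uniformly to $\nabla\log h$ as $\varepsilon\to0$. Thus $Y_n^\varepsilon\to Y_n$ almost surely, and Fatou's lemma gives
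\[
 \liminf_{\varepsilon\to0}\E f(Y_n^\varepsilon)\ge\E f(Y_n).
\]
By (b), the right-hand side is infinite as soon as $n\ge n_0$ and $\log n>4/\beta$.
\end{proof}

\end{document}
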